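\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Mc}{\mathscr{M}}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On the Convergence of a Stochastically Monotone Markov Process\\ to a Quasistationary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{M_n\}_{n\ge0}$ be a stochastically monotone Markov process on a closed subset of $\R^d$, $d\le\infty$, and let $T$ be its first exit time from a lower set. Suppose that the probability of surviving one step is bounded away from zero. We give necessary and sufficient conditions for
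\[
\Pb(M_n\in L\mid M_0=x,\ T>n)
\]
to converge to a quasistationary distribution geometrically fast, uniformly in $x$ and in the lower set $L$. No density, irreducibility or continuity is assumed, and the conditioned process need not be monotone. On the half-line the conditions reduce to two inequalities at a single time.

As an application, consider any two distinct, mutually absolutely continuous pre- and post-change distributions. The Shiryaev--Roberts--Pollak detection procedure then exists for every sufficiently large mean time to false alarm, and it is minimax to within $o(1)$. Tartakovsky, Pollak and Polunchenko conjectured that its delay is monotone in the threshold. We prove this for all sufficiently large thresholds and show that it can fail for small ones.
\end{abstract}

\section{Introduction}

Many statistics used in sequential surveillance are Markov processes that have no transition density and are not irreducible. This is typical when the observations are counts, or when one observation updates many statistics. Such processes often preserve an order, and for stationary distributions this is enough. The splitting theorem of \citet{DF66}, extended by \citet{BL88} and \citet{HP92}, gives convergence of a monotone process as soon as high and low starting points can exchange ranks. See \citet{KS19} for a treatment that includes Doeblin's theorem, and \citet{KMS26} for a necessary and sufficient condition.

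For quasistationary distributions there is an obstacle: conditioning on survival destroys monotonicity. \citet{PT10}, who study the quasistationary distribution $\Qb_A$ below a level $A$, assume that it exists as a limit and impose monotonicity of the conditioned transition law as a separate condition. \citet{FR15} prove convergence on countable spaces under Holley-type inequalities, which likewise keep the conditioned laws ordered.

The general theories use other hypotheses. Theorem III.10.1 of \citet{Harris63} requires densities. The criteria of \citet{CV16,CV23} give convergence in total variation, which is impossible when a discrete process has a continuous limit. \citet{CSV23} treat singular kernels, under Lipschitz soft killing. For hard killing of a linear autoregression, \citet{HKW20} obtain exact asymptotics assuming an absolutely continuous component, and \citet{VW23} do so for $\pm1$ innovations and coefficients up to $2/3$.

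Here we show that monotonicity of the unconditioned process suffices. Assuming that the one-step survival probability is bounded below, Theorem~\ref{t:iff} characterizes uniform geometric convergence to quasistationarity, and Theorem~\ref{t:split} extends the splitting theorem to killed processes. The proofs never use the conditioned dynamics. We apply the killed kernel to a monotone function, subtract the infimum of the result, and repeat. The subtracted constants drive a scalar renewal equation, even when the process itself has no regeneration times.

Section~\ref{s:cp} returns to the changepoint problem behind the note of \citet{PT10}. The procedure of \citet{Pollak85} starts the Shiryaev--Roberts statistic at $\Qb_A$. Its theory has been developed for a continuous likelihood ratio, or with the existence of $\Qb_A$ postulated. We need only that the two distributions be distinct and mutually absolutely continuous. \citet[Section 3.2]{TPP12} conjectured that the delay of this procedure increases with $A$, and proved it under log-concavity. In every model of our class the delay is nondecreasing from some threshold on, but there are models in which it decreases between two small thresholds.

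\section{Results and Examples}

Let $\{M_n\}_{n\ge0}$ be a time-homogeneous Markov process on a measurable space $\Mc$ with a partial order $\le$. The sets $\{x\le z\}$ and $\{x\ge z\}$, and all sets and functions below, are taken to be measurable. A set $L$ is \emph{lower} if $x\le y\in L$ implies $x\in L$. Fix a nonempty lower set $S$ and put
\[
T=\min\{n\ge1: M_n\notin S\},\qquad \Qb_n^x=\Pb_x(M_n\in\cdot\mid T>n).
\]
Starting points range over $S$. A probability measure $\nu$ on $S$ is \emph{quasistationary} if $\Pb_\nu(M_1\in\cdot\mid T>1)=\nu$. For probability measures on $S$ let
\[
\Delta(\mu,\nu)=\sup\{|\mu(L)-\nu(L)|: L\subseteq S \text{ is a lower set}\}.
\]
On the line this is the Kolmogorov distance. Assume that:
\begin{description}
\item[(A1)] $\Pb_x(M_1\in L)$ is nonincreasing in $x$ for every lower set $L\subseteq S$.
\item[(A2)] $\inf_x\Pb_x(T>1)>0$.
\item[(A3)] $\Delta$ is a complete metric.
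\end{description}
Condition (A3) concerns only the space. It holds if $\Mc$ is a closed subset of $\R^d$, $1\le d\le\infty$, with the product topology and the coordinatewise order (Lemma~\ref{l:complete}). It also holds if the order is equality, when $\Delta$ is the total variation distance. Condition (A2) is a real restriction: it excludes, for instance, a diffusion killed continuously at a boundary and sampled at integer times.

The sequence $\inf_x\Pb_x(T>n)$ is supermultiplicative, so we may define
\[
\lambda=\lim_{n\to\infty}\bigl[\inf_x\Pb_x(T>n)\bigr]^{1/n}=\sup_{n\ge1}\bigl[\inf_x\Pb_x(T>n)\bigr]^{1/n}\in(0,1].
\]
Throughout, $C<\infty$ and $\theta\in(0,1)$ are constants whose values may change.

\begin{theorem}\label{t:iff}
Assume {\rm(A1)--(A3)}. There is a probability measure $\Qb$ on $S$ such that
\begin{equation}\label{e:conv}
\sup_x\Delta(\Qb_n^x,\Qb)\le C\theta^n,\qquad n\ge0,
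\end{equation}
if and only if the following two conditions hold:
\begin{description}
\item[(B1)] $\sup_{x,y}\Delta(\Qb_m^x,\Qb_m^y)<1$ for some $m\ge1$;
\item[(B2)] $\sup_{n,x,y}\Pb_x(T>n)/\Pb_y(T>n)<\infty$.
\end{description}
In that case $\Qb$ is the only quasistationary distribution, $\Pb_\Qb(T>n)=\lambda^n$, and there is a bounded nonincreasing function $h$ with $\inf h>0$ such that
\begin{equation}\label{e:sharp}
\bigl|\lambda^{-n}\Pb_x(M_n\in L,\ T>n)-h(x)\Qb(L)\bigr|\le C\theta^n
\end{equation}
for all $n$, $x$ and all lower sets $L\subseteq S$.
\end{theorem}

Without killing (B2) is void, and (B1) is the mixing condition of the stationary theory. When the order is equality (A1) is void, and one obtains a version of the criterion of \citet{CV16} for kernels satisfying (A2).

Neither condition implies the other. A process that never moves satisfies (B2) only. A walk that stays put or moves up by one, each with probability $1/2$, satisfies (B1) only when $S=\{0,1\}$; here $\Qb_n^0\{0\}=1/(n+1)$.

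The next theorem has hypotheses that can be checked in finitely many steps of the process, and it allows the convergence to depend on the starting point. Let $\tau_z=\min\{n\ge1:M_n\ge z\}$.

\begin{theorem}\label{t:split}
Assume {\rm(A1)--(A3)}. Let $V:S\to[1,\infty)$ be nonincreasing, with $\Eb_x[V(M_1);T>1]\le CV(x)$. Suppose that for some $z\in S$ and $m,k\ge1$:
\begin{description}
\item[(S1)] $\inf_x\Pb_x(M_m\le z,\ T>m)>0$;
\item[(S2)] $\sup_x\Eb_x[V(M_k);\ T\wedge\tau_z>k]/V(x)<\lambda^k$.
\end{description}
Then there is exactly one quasistationary distribution $\Qb$ with $\int V\,d\Qb<\infty$. It satisfies $\Pb_\Qb(T>n)=\lambda^n$ and $\Delta(\Qb_n^x,\Qb)\le CV(x)\theta^n$. Moreover, \eqref{e:sharp} holds with $CV(x)\theta^n$ on the right, for a nonincreasing $h\le CV$ with $\inf h>0$.
\end{theorem}

For $V\equiv1$ and no killing, these conditions say that the process can get below $z$ and above $z$, uniformly in the starting point. Thus the theorem contains the splitting theorem for increasing maps. On the half-line the conditions with $V\equiv1$ are also necessary.

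\begin{corollary}\label{c:line}
Let $\Mc=[0,\infty)$ and $S=[0,A]$, and assume {\rm(A1)} and {\rm(A2)}. Then \eqref{e:conv} holds if and only if, for some $z\in[0,A]$ and $n\ge1$,
\[
\Pb_A(M_n\le z,\ T>n)>0\quad\text{and}\quad \Pb_0(M_1<z,\dots,M_n<z)<\Pb_A(T>n).
\]
\end{corollary}

We give three examples before turning to the proofs.

\medskip\noindent
(I) Consider the recursion of \citet{PT10},
\[
M_{n+1}=\varphi(M_n)\Lambda_{n+1},\qquad S=[0,A],
\]
with $\varphi$ continuous, positive and nondecreasing on $[0,\infty)$. We allow the iid variables $\Lambda_i\ge0$ to have any nondegenerate law. Put
\[
\ell=\operatorname{ess\,inf}\Lambda_1,\qquad \ell'=\inf\{t:\Pb(\ell<\Lambda_1\le t)>0\}.
\]

\begin{corollary}\label{c:rec}
Suppose that there is $x_*\ge0$ such that $\ell\varphi(x)>x$ for $x<x_*$ and $\ell\varphi(x)<x$ for $x>x_*$. Then \eqref{e:conv} and all the conclusions of Theorem~\ref{t:iff} hold for every $A>A_0=\ell'\varphi(x_*)$.
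\end{corollary}

This covers the Shiryaev--Roberts statistic, $\varphi(t)=1+t$, and the Cusum statistic, $\varphi(t)=\max(1,t)$, whenever $\ell<1$. With $\varphi(t)=\max(t,x_*)^\alpha$, $0<\alpha<1$, it covers exponentially weighted moving averages whose innovations are bounded below. For $\Lambda_i=e^{\pm1}$ and $A=1$, the condition $A>A_0$ reads $\alpha>1/2$. At $\alpha=1/2$ there is no quasistationary distribution \citep[Proposition 4]{VW23}, so the strict inequality is needed.

\medskip\noindent
(II) Let $M_{n+1}=\psi(M_n)+\xi_{n+1}$ on $\R$, and $S=(-\infty,A]$. Suppose that $\psi$ is nondecreasing and $\psi(x)-x\to\infty$ as $x\to-\infty$. It may be discontinuous and need not be a contraction. Let the iid $\xi_i$ be unbounded below, with $\Eb e^{-s\xi_1}<\infty$ for some $s>0$. Then (A2) holds, and so does (S1) with $m=1$ for every $z\le A$. For $V(x)=e^{s(A-x)}$ the ratio $\Eb_xV(M_1)/V(x)$ is bounded on $S$, and
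\[
\Eb_x[V(M_1);M_1<z]/V(x)=e^{-s(\psi(x)-x)}\,\Eb[e^{-s\xi_1};\ \xi_1<z-\psi(x)].
\]
The first factor vanishes as $x\to-\infty$. The second vanishes as $z\to-\infty$, uniformly for $x$ in bounded sets. Hence (S2) holds with $k=1$ for $z$ sufficiently negative, and Theorem~\ref{t:split} applies for every $A$.

\medskip\noindent
(III) Let $\Theta$ be a finite or countable subset of a compact interval in $(0,\infty)$. Run one Shiryaev--Roberts statistic for each $\vartheta\in\Theta$ on the same iid standard normal observations:
\[
M_{n+1}(\vartheta)=(1+M_n(\vartheta))\exp(\vartheta X_{n+1}-\vartheta^2/2).
\]
Let $S$ be a lower set with $[0,a]^\Theta\subseteq S\subseteq[0,A]^\Theta$, where $0<a\le A$. The state may be infinite-dimensional, while the noise is scalar. Take $z=(\zeta,\zeta,\dots)$ with $0<\zeta\le a$. A sufficiently negative $X_1$ sends all of $S$ below $z$, which gives (A2) and (S1). Also $\sup_x\Pb_x(\tau_z>1)\to0$ as $\zeta\to0$, which gives (S2) with $V\equiv1$. So \eqref{e:conv} holds.

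\bigskip
We now set up the proofs. Write $\mu f=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\|f\|_V=\|f/V\|$. Let $\Dc$ be the cone of bounded, nonnegative, nonincreasing functions on $S$. The formula $f=\int_0^\infty 1_{\{f>t\}}\,dt$ shows that $|\mu f-\nu f|\le\|f\|\Delta(\mu,\nu)$ for $f\in\Dc$. With (A1), it also shows that the operator
\[
Kf(x)=\lambda^{-1}\Eb_x[f(M_1);\ T>1]
\]
maps $\Dc$ into itself. Put $u_n=\inf K^n1$. By the definition of $\lambda$ and the submultiplicativity of $\|K^n1\|$,
\begin{equation}\label{e:un}
u_n\le1\le\|K^n1\|,\qquad u_n^{1/n}\to1.
\end{equation}

For $f\in\Dc$ define $f_0=f$ and
\[
c_n=c_n(f)=\inf Kf_{n-1},\qquad f_n=Kf_{n-1}-c_n,\qquad n\ge1.
\]
Then $f_n\in\Dc$, $(f_j)_n=f_{j+n}$, and $\inf f_n=0$ for $n\ge1$. By induction,
\begin{equation}\label{e:renewal}
K^nf=f_n+\sum_{j=1}^n c_j\,K^{n-j}1,\qquad n\ge0.
\end{equation}
On an interval this amounts to decomposing the dual process of \citet{Siegmund76} at its first visit to the upper endpoint. In general the map $f\mapsto f_1$ is not linear, and we shall not need a dual process.

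By \eqref{e:renewal}, $\sum_{j=1}^nc_ju_{n-j}\le\|f\|u_n$. Multiply by $s^n$ with $0<s<1$, sum over $n$, divide by $\sum u_ns^n<\infty$ and let $s\uparrow1$. This gives
\begin{equation}\label{e:mass}
\sum_{j\ge1}c_j(f)\le\|f\|.
\end{equation}

\begin{lemma}\label{l:renewal}
Assume {\rm(A1)--(A3)}. Let $V:S\to[1,\infty)$ be nonincreasing with $KV\le CV$, and suppose that for some $\Gamma<\infty$
\begin{equation}\label{e:Gamma}
\sum_{n\ge0}\|f_n\|_V\le\Gamma\|f\|_V\qquad\text{for all }f\in\Dc.
\end{equation}
Then the conclusions of Theorem~\ref{t:split} hold, and $\Qb f=\sum_{j\ge1}c_j(f)$ for $f\in\Dc$.
\end{lemma}

\begin{proof}
Let $t_n=\sum_{j\ge n}\|f_j\|_V$. Applying \eqref{e:Gamma} to $f_n$ gives $t_n\le\Gamma(t_n-t_{n+1})$. Hence $\|f_n\|_V\le C\theta^n\|f\|_V$, as in Datko's lemma for linear semigroups. For any fixed $x_0$ we have $c_n\le\|f_{n-1}\|_V\,KV(x_0)$, so $c_n$ obeys a bound of the same form. Therefore
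\[
F_f(s,x)=\sum_{n\ge0}f_n(x)s^n\qquad\text{and}\qquad G_f(s)=\sum_{n\ge1}c_n(f)s^n
\]
are analytic in $|s|<1/\theta$. On each smaller disc they are bounded by $C\|f\|_VV(x)$ and $C\|f\|_V$, respectively. Write $F$ and $G$ for these functions when $f\equiv1$. By \eqref{e:renewal}, for small $|s|$,
\begin{equation}\label{e:gf}
\sum_{n\ge0}K^nf(x)s^n=F_f(s,x)+\frac{G_f(s)F(s,x)}{1-G(s)}.
\end{equation}

We argue as in Kendall's renewal theorem. By \eqref{e:mass}, $G(1)\le1$. If $G(1)<1$, the right side of \eqref{e:gf} is analytic in a disc of radius greater than one. Then $K^n1(x)$ decays geometrically, contrary to \eqref{e:un}. So $G(1)=1$. By (A2), $c_1(1)>0$, so $s=1$ is the only zero of $1-G$ in the closed unit disc. It is simple because $G'(1)\ge1$. Choose $r\in(1,1/\theta)$ such that there is no other zero in $|s|\le r$. Cauchy's formula on $|s|=r$ gives
\begin{equation}\label{e:main}
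|K^nf(x)-h(x)G_f(1)|\le Cr^{-n}\|f\|_VV(x),\qquad h(x)=\frac{F(1,x)}{G'(1)}.
\end{equation}
The function $h$ is nonincreasing, and $1/G'(1)\le h\le\Gamma V$.

Divide \eqref{e:main} for $f\in\Dc$ by the same relation for $f\equiv1$. This yields
\[
|\Qb_n^xf-G_f(1)|\le Cr^{-n}V(x)\|f\|.
\]
Indeed, when $r^{-n}V(x)$ is small the denominator is at least $\frac12\inf h$, and otherwise the bound is trivial by \eqref{e:mass}. Thus $\{\Qb_n^x\}$ is a Cauchy sequence for $\Delta$. By (A3) it has a limit $\Qb$, and $\Qb f=G_f(1)$ on $\Dc$, whatever $x$ is.

Applying \eqref{e:main} to $Kf$ shows that $\Qb Kf=\Qb f$ on $\Dc$. So $\Qb K$ is a probability measure at distance zero from $\Qb$. Hence $\Qb$ is quasistationary and $\Pb_\Qb(T>n)=\lambda^n$. Also $\Qb(V\wedge j)=G_{V\wedge j}(1)\le C$ for all $j$, so $\Qb V<\infty$. Finally, if $\nu$ is quasistationary and $\nu V<\infty$, then \eqref{e:main} gives $\nu(L)=\nu K^n1_L/\nu K^n1\to\Qb(L)$ for every lower set $L$. Hence $\nu=\Qb$.
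\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Suppose that \eqref{e:conv} holds. Then (B1) is immediate. Since $K1\in\Dc$, the ratios $K^{n+1}1(x)/K^n1(x)=\Qb_n^x(K1)$ at two starting points differ by at most $C\theta^n$. They are bounded below by $u_1>0$, so the same is true of the difference of their logarithms. Summing over $n$ gives (B2).

Conversely, assume (B1) and (B2), and call the two suprema $1-2\varepsilon$ and $H$. By \eqref{e:un},
\[
H^{-1}\le K^n1\le H\qquad\text{for all }n.
\]
Let $g=\liminf_nK^n1$. Then $H^{-1}\le g\le H$, and $Kg\le g$ by Fatou's lemma. In particular, $\|f_n/g\|$ is nonincreasing in $n$ for every $f\in\Dc$.

Take $f\in\Dc$ with $f\le g$, and consider the lower set $L=\{f>1/(2H)\}$. By (B1), either $\Qb_m^x(L)\ge\varepsilon$ for all $x$, or $\Qb_m^x(S\setminus L)\ge\varepsilon$ for all $x$.

In the first case $K^mf\ge\varepsilon/(2H^2)$ everywhere. Since $\inf f_m=0$, identity \eqref{e:renewal} forces $c_1+\dots+c_m\ge\varepsilon/(2H^3)$. Using \eqref{e:renewal} again,
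\[
f_m\le K^mg-H^{-1}(c_1+\dots+c_m)\le g-\frac{\varepsilon}{2H^4}.
\]
In the second case, note that $g-f\ge1/(2H)$ off $L$. Therefore
\[
f_m\le K^mf\le K^mg-\frac{1}{2H}K^m1_{S\setminus L}\le g-\frac{\varepsilon}{2H^2}.
\]
The map $f\mapsto f_m$ is positively homogeneous. It follows that
\[
\|f_m/g\|\le\Bigl(1-\frac{\varepsilon}{2H^5}\Bigr)\|f/g\|\qquad\text{for all }f\in\Dc.
\]
This gives \eqref{e:Gamma} with $V\equiv1$, and Lemma~\ref{l:renewal} yields all the assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
Let $\varepsilon$ be the infimum in (S1). Put
\[
K_zf(x)=\lambda^{-1}\Eb_x[f(M_1);\ T\wedge\tau_z>1],\qquad b_n=\|K_z^nV\|_V.
\]
The $b_n$ are finite and submultiplicative, and $b_k<1$ by (S2). So $\kappa=\sum_{n\ge0}b_n<\infty$.

Let $f\in\Dc$. Since $f_n\le f_n(z)$ on $\{x\ge z\}$, we have $f_{n+1}\le Kf_n\le K_zf_n+\lambda^{-1}f_n(z)$. Iterating, taking norms and summing,
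\begin{equation}\label{e:s1}
\sum_{n\ge0}\|f_n\|_V\le\kappa\|f\|_V+\frac{\kappa}{\lambda}\sum_{n\ge0}f_n(z).
\end{equation}

Since $f_n\ge f_n(z)$ on $\{x\le z\}$, condition (S1) gives $K^mf_n\ge\varepsilon\lambda^{-m}f_n(z)$. On the other hand, $\inf f_{n+m}=0$ and $K^j1\le\lambda^{-m}$ for $j\le m$. So \eqref{e:renewal}, applied to $f_n$, gives $\inf K^mf_n\le\lambda^{-m}(c_{n+1}+\dots+c_{n+m})$. Hence
\begin{equation}\label{e:s2}
\sum_{n\ge0}f_n(z)\le\frac m\varepsilon\sum_{j\ge1}c_j.
\end{equation}

It remains to bound $\sum c_j$ in terms of $\|f\|_V$. Let $v_n=K^n1(z)$. This sequence is bounded, because $\varepsilon v_n\le u_{n+m}\le1$. Use \eqref{e:renewal}, and then decompose according to the last visit to $\{x\ge z\}$ up to time $n$:
\[
\sum_{j=1}^nc_jv_{n-j}\le K^nf(z)=\sum_{j=0}^nK^j\bigl(1_{\{x\ge z\}}K_z^{n-j}f\bigr)(z)\le V(z)\|f\|_V\sum_{j=0}^nv_jb_{n-j}.
\]
Passing to generating functions as for \eqref{e:mass}, we get $\sum c_j\le\kappa V(z)\|f\|_V$. Together with \eqref{e:s1} and \eqref{e:s2}, this proves \eqref{e:Gamma} with
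\begin{equation}\label{e:explicit}
\Gamma=\kappa+\frac{\kappa^2mV(z)}{\varepsilon\lambda}.
\end{equation}
Lemma~\ref{l:renewal} completes the proof.
\end{proof}

The following fact is included for completeness; for $\R^d$ see also \citet{CR98}.

\begin{lemma}\label{l:complete}
Condition {\rm(A3)} holds if $\Mc$ is a closed subset of $\R^d$, $1\le d\le\infty$, with the coordinatewise order.
\end{lemma}

\begin{proof}
Finite-dimensional lower orthants determine a measure, so $\Delta$ is a metric. Let $\{\mu_n\}$ be a Cauchy sequence, regarded as measures on $\Mc$, and let $\varepsilon_n=\sup_{j\ge n}\Delta(\mu_n,\mu_j)$. The distribution functions of each coordinate converge uniformly, so the sequence is tight. Let $\mu$ be a weak limit point. If $L\subseteq\Mc$ is a lower set and $F\subseteq L$ is compact, the lower set generated by $F$ is closed and lies in $L$. The portmanteau theorem gives $\mu_n(F)\le\mu(L)+\varepsilon_n$, and inner regularity gives $\mu_n(L)\le\mu(L)+\varepsilon_n$. The same argument applies to the upper set $\Mc\setminus L$. Thus $|\mu_n(L)-\mu(L)|\le\varepsilon_n$, and in particular $\mu(S)=1$.
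\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:line}]
By (A1), each of the three probabilities in the statement is nonincreasing in the starting point. Also $\Pb_A(T>n)\le\lambda^n$. So the two inequalities imply (S1) and (S2) with $V\equiv1$.

Conversely, suppose that \eqref{e:conv}, and hence \eqref{e:sharp}, holds. Let $z$ be a quantile of $\Qb$ of order $h(A)/(2h(0))$. Then $\Qb[0,z]>0$ and $h(0)\Qb[0,z)<h(A)$. By \eqref{e:sharp}, for large $n$ we have $\Pb_A(M_n\le z,T>n)>0$ and $\Pb_0(M_n<z,T>n)<\Pb_A(T>n)$, which suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rec}]
Condition (A1) is clear. Note that $\ell\varphi(x_*)=x_*\le A_0$. Let $z\in(x_*,A]$, and choose $t$ with $\ell<t<\min_{z\le x\le A}x/\varphi(x)$. A step with $\Lambda_i\le t$ has positive probability. It maps $[0,z]$ into itself and shrinks each point of $[z,A]$ by at least a fixed factor. This proves (A2), and (S1) for every such $z$.

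Let $p_0=\Pb(\Lambda_1=\ell)$. The iterates $x_n$ of the map $\ell\varphi$ started at $0$ increase to $x_*$, and $M_n\ge x_n$ from any starting point. Hence
\[
\limsup_{n\to\infty}\bigl[\sup_x\Pb_x(\tau_z>n)\bigr]^{1/n}\le\Pb\bigl(\Lambda_1\le z/\varphi(x_*)\bigr).
\]
The right side tends to $p_0$ as $z\downarrow x_*$. So (S2) holds with $V\equiv1$ for some $z$, provided that $\lambda>p_0$.

This is clear if $p_0=0$. Otherwise we argue as in \citet[Lemma 2]{HKW20}. The iterates $y_n$ of $\ell\varphi$ started at $A$ decrease to $x_*$, so $A/\varphi(y_n)>\ell'$ for some $n$. Then
\[
\lambda^{n+1}\ge\Pb_A(T>n+1)\ge p_0^n\,\Pb\bigl(\Lambda_1\le A/\varphi(y_n)\bigr)>p_0^{n+1}.\qedhere
\]
\end{proof}

\section{Application to Changepoint Detection}\label{s:cp}

Let $X_1,X_2,\dots$ be independent, with one distribution up to time $\nu$ and another afterwards. Assume only that the two distributions are distinct and mutually absolutely continuous, and let $\Lambda_i$ be the likelihood ratio of $X_i$. We write $\Pb$ and $\Eb$ when there is no change, and $\Pb^{(\nu)}$ and $\Eb^{(\nu)}$ when the change follows time $\nu$. Thus $\Lambda_i>0$, $\Eb\Lambda_i=1$ and $\beta=\Eb\Lambda_i^{1/2}<1$. Let
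\[
R_{n+1}=(1+R_n)\Lambda_{n+1},\qquad T_A=\min\{n\ge1:R_n>A\}.
\]
By Corollary~\ref{c:rec}, for every $A>A_0=\ell'/(1-\ell)$ there is a unique quasistationary distribution $\Qb_A$, with rate $\lambda_A$. Here $\lambda_A<1$, because $R_n\ge n$ when $\Lambda_1,\dots,\Lambda_n\ge1$.

The Shiryaev--Roberts--Pollak procedure is $T_A$ with $R_0\sim\Qb_A$. Its mean time to false alarm and its delay are
\[
\gamma(A)=\Eb_{\Qb_A}T_A=\frac1{1-\lambda_A},\qquad D(A)=\Eb^{(0)}_{\Qb_A}T_A.
\]
The risk of a possibly randomized stopping time $N\ge1$ is $J(N)=\sup_{\nu\ge0}\Eb^{(\nu)}(N-\nu\mid N>\nu)$. For the procedure above, quasistationarity makes every term of this supremum equal to $D(A)$.

\begin{theorem}\label{t:srp}
For every pair of distinct, mutually absolutely continuous distributions:\\
{\rm(i)} $\Qb_A$ has no atoms for $A>A_0$, and $\gamma$ is continuous, nondecreasing and unbounded on $(A_0,\infty)$;\\
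{\rm(ii)} with $\gamma=\gamma(A)$,
\[
D(A)-\inf\{J(N):\Eb N\ge\gamma\}=O\bigl(\gamma^{-1}\log^2\gamma\bigr)\qquad\text{as }A\to\infty;
\]
{\rm(iii)} there are $A_1<\infty$ and $c>0$, depending on the pair, such that
\[
D(B)-D(A)\ge cA\Bigl(\frac1{\gamma(A)}-\frac1{\gamma(B)}\Bigr)\ge0\qquad\text{for all }B>A\ge A_1.
\]
On the other hand:\\
{\rm(iv)} there is such a pair, with $\Lambda_1$ continuous, for which $D(B)<D(A)$ for some $B>A>A_0$.
\end{theorem}

Part (i) shows that every large false alarm level is attained exactly, even for Bernoulli data. Part (ii) extends the theorem of \citet{Pollak85} with no continuity, nonlattice or moment assumption; for the exact minimax problem see \citet{Tajer26}. Parts (iii) and (iv) answer the conjecture of \citet{TPP12}. In the example for (iv), $\gamma$ is close to one.

\begin{proof}
We begin with estimates for large $A$. The function $\delta_A(x)=\Eb_x^{(0)}T_A$ is nonincreasing on $[0,\infty)$. Since $R_n\ge\Lambda_1\cdots\Lambda_n$ for $n\ge1$ and $\Eb^{(0)}\Lambda_1^{-1/2}=\beta$,
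\begin{equation}\label{e:delay}
\Pb_x^{(0)}(T_A>n)\le A^{1/2}\beta^n,\qquad\text{so that}\qquad D(A)\le\delta_A(0)=O(\log A).
\end{equation}

Fix $z=16/(1-\beta)^2$, a number $q<1$ with $\pi=\Pb(\Lambda_1\le q)>0$, and $j$ with $q^j\le1/5$. For large $A$, a run of $j$ steps with $\Lambda_i\le q$ takes $[0,A]$ into $[0,A/4]$ without an alarm. Let $n$ be the least integer with $A^{1/2}\beta^n\le1$. For $x\le A/4$ and large $A$, the maximal inequality for the submartingale $R_i$ gives $\Pb_x(T_A\le n)\le(x+n)/A\le1/2$. Also
\[
\Eb_xR_n^{1/2}\le\beta^nx^{1/2}+\frac{\beta}{1-\beta}\le\frac1{1-\beta},
\]
so $\Pb_x(R_n>z)\le1/4$. Thus (S1) holds with $m=j+n=O(\log A)$, and the infimum there is at least $\varepsilon=\pi^j/4$.

By quasistationarity it follows that $\Qb_A[0,z]\ge\varepsilon$. Since $R_i-i$ is a martingale, $\Eb_xT_A\ge A-x$. Hence
\begin{equation}\label{e:arl}
\gamma(A)\ge\varepsilon(A-z).
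\end{equation}
In particular $\lambda_A\to1$. The time $\tau_z$ has a geometric tail bound that depends neither on the starting point nor on $A$. So the constant $\kappa$ in \eqref{e:explicit} stays bounded, and \eqref{e:Gamma} holds on $S=[0,A]$ with $V\equiv1$ and
\begin{equation}\label{e:GammaA}
\Gamma=\Gamma_A=O(\log A).
\end{equation}

Next we compare two thresholds $B>A>A_0$. By \eqref{e:sharp} and submultiplicativity,
\begin{equation}\label{e:inf}
\lambda_A=\inf_{n\ge1}\Pb_0(T_A>n)^{1/n},
\end{equation}
so $r=\lambda_A/\lambda_B\le1$. Let $p=\Qb_B(A,B]$, and let $\sigma$ be the restriction of $\Qb_B$ to $[0,A]$. Let $K$ and $\Dc$ refer to the threshold $A$. For $f\in\Dc$, the formula defining $Kf$ gives a nonincreasing function on all of $[0,B]$, and quasistationarity of $\Qb_B$ gives $\sigma f=r\,\Qb_B(Kf)$. Since $(1-p)\Qb_B(Kf)\le\sigma(Kf)\le\Qb_B(Kf)$, we obtain
\begin{equation}\label{e:two}
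(1-p)\,\sigma f\le r\,\sigma(Kf)\le\sigma f.
\end{equation}
Iterating the first inequality gives $(1-p)^{n+1}\le r^n\|K^n1\|\le Cr^n$. Hence
\begin{equation}\label{e:ratio}
1-p\le r\le1.
\end{equation}

\smallskip
To prove (i), suppose that $\Qb_A\{y\}>0$. Both $[0,y]$ and $[0,y)$ are lower sets. So by \eqref{e:conv} there is an $n$ with $\Pb_x(R_n=y)>0$ for all $x\in[0,A]$. Construct all these processes from the same $\Lambda_i$. Then $R_n$ is strictly increasing in $x$, and we have uncountably many disjoint events of positive probability, which is impossible. Left continuity of $\lambda_A$ now follows from \eqref{e:ratio}. By \eqref{e:inf}, $\lambda_A$ is nondecreasing and upper semicontinuous, hence right-continuous. Unboundedness of $\gamma$ follows from \eqref{e:arl}.

\smallskip
To prove (ii), we use the head-start lower bound of \citet{PolT10}, with a random head start and a direct verification. Let $\mu$ be the mean of $\Qb_A$ and let $R_0\sim\Qb_A$. Note that
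\begin{equation}\label{e:sum}
1+R_n=R_0\prod_{i=1}^n\Lambda_i+\sum_{\nu=0}^n\ \prod_{i=\nu+1}^n\Lambda_i.
\end{equation}
Dropping the first term and changing measure in the others,
\[
\gamma(1+\mu)=\Eb\sum_{n<T_A}(1+R_n)\ge\sum_{\nu\ge0}\Eb^{(\nu)}(T_A-\nu)^+=\gamma D(A).
\]
So $D(A)\le1+\mu$.

The process $\bar R_{n+1}=\min\{(1+\bar R_n)\Lambda_{n+1},A\}$ satisfies Doeblin's condition at the point $A$. Hence $\Eb_x\bar R_n$ tends to a constant $w$ geometrically fast, uniformly in $x$. Let
\[
W(x)=\sum_{n\ge0}(\Eb_A\bar R_n-\Eb_x\bar R_n)\ \text{ for }x\le A,\qquad W(x)=0\ \text{ for }x>A.
\]
Then $W$ is bounded, nonnegative and nonincreasing, and
\begin{equation}\label{e:W}
W(x)\ge w-x+\Eb_xW(R_1).
\end{equation}
Indeed, equality holds on $[0,A]$ by telescoping, and the right side is decreasing and vanishes at $A$. Integrating the equality gives $\Qb_AW=\gamma(w-\mu)$. In particular $w\ge\mu$.

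Now let $\Eb N\ge\gamma$, and take $R_0\sim\Qb_A$ independent of the data and of any randomization in $N$. Put $t_k=\Eb(N\wedge k)$. Optional stopping in \eqref{e:W} and change of measure in \eqref{e:sum} give, respectively,
\[
(1+w)t_k-\gamma(w-\mu)\le\Eb\sum_{n<N\wedge k}(1+R_n)\le J(N)(\mu+t_k).
\]
The left side equals $(1+\mu)t_k+(w-\mu)(t_k-\gamma)$. Dividing by $\mu+t_k$ and letting $k\to\infty$, we get
\[
J(N)\ge\frac{(1+\mu)\gamma}{\gamma+\mu}\ge D(A)-\frac{\mu(1+\mu)}{\gamma}.
\]
The first inequality, applied to the Shiryaev--Roberts--Pollak procedure itself, gives $\mu(\gamma-D(A))\le\gamma D(A)$. By \eqref{e:delay} and \eqref{e:arl}, $\mu=O(\log\gamma)$, and (ii) follows.

\smallskip
To prove (iii), write
\[
D(B)-D(A)=\Qb_B(\delta_B-\delta_A)-(\Qb_A\delta_A-\Qb_B\delta_A).
\]
The first term is the cost of the higher threshold, and the second is the gain from the changed head start. We compare both with $p$.

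Let $f$ be the restriction of $\delta_A$ to $[0,A]$. By \eqref{e:two} and \eqref{e:ratio}, $\sigma f_n\ge(1-p)[\sigma f_{n+1}+(1-p)c_{n+1}]$ for all $n$. Iterating and using Lemma~\ref{l:renewal},
\[
\Qb_B\delta_A\ge\sigma f\ge\sum_{k\ge1}(1-p)^{k+1}c_k\ge\Qb_A\delta_A-2p\sum_{k\ge1}kc_k.
\]
By \eqref{e:mass}, applied to each $f_n$,
\[
\sum_{k\ge1}kc_k=\sum_{n\ge0}\sum_{k>n}c_k\le\sum_{n\ge0}\|f_n\|\le\Gamma_A\delta_A(0).
\]
So \eqref{e:delay} and \eqref{e:GammaA} give, with $C$ independent of $A$ and $B$,
\begin{equation}\label{e:gain}
\Qb_A\delta_A-\Qb_B\delta_A\le Cp\log^2A.
\end{equation}

For the first term, let $\widetilde K$ be the post-change kernel killed above $B$:
\[
\widetilde K(x,dy)=\frac{y}{1+x}\,\Pb_x(R_1\in dy),\qquad y\le B.
\]
Put $\rho=\lambda_B/[1+B(1-\lambda_B)]\le1$ and $\chi(dy)=\rho y\,\Qb_B(dy)$. The ratio $(1+\rho x)/(1+x)$ is nonincreasing in $x$, so
\[
(\Qb_B+\chi)\widetilde K(dy)\ge\frac{1+\rho B}{1+B}\,\lambda_B\,y\,\Qb_B(dy)=\chi(dy).
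\]
Iterate this inequality. Since $\chi\widetilde K^n1\to0$ by \eqref{e:delay}, we get $\chi\le\sum_{n\ge1}\Qb_B\widetilde K^n$. Every $n\ge1$ with $n<T_B$ and $R_n>A$ lies in $[T_A,T_B)$. Therefore
\begin{equation}\label{e:cost}
\Qb_B(\delta_B-\delta_A)\ge\sum_{n\ge1}\Qb_B\widetilde K^n(A,B]\ge\chi(A,B]\ge\rho Ap.
\end{equation}
By \eqref{e:arl}, $\rho$ is bounded away from zero for large $B$. So \eqref{e:gain} and \eqref{e:cost} give $D(B)-D(A)\ge cAp$ for all large $A$ and all $B>A$. Finally, $p\ge1-r\ge\lambda_B-\lambda_A=1/\gamma(A)-1/\gamma(B)$, which proves (iii).

\smallskip
To prove (iv), let $\eta=10^{-4}$ and let $t>0$ be small. Under $\Pb$, let $\Lambda_1$ be uniform on $[v-\eta,v+\eta]$, where the centre $v$, which we call the type of the step, is chosen as follows:
\[
\begin{array}{c|cccc}
v& a=0.1& b=0.8& c=0.477& d\\ \hline
\text{probability}& t& 800t& t& 1-802t
\end{array}
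\]
Here $d>1$ is determined by $\Eb\Lambda_1=1$. This is a likelihood ratio: take $X_i=\Lambda_i$, with post-change law $x\,\Pb(\Lambda_1\in dx)$. Let $A=0.9$ and $B=0.915$; both exceed $A_0$.

The following inequalities remain true if each occurrence of $a$, $b$, $c$ is moved by at most $\eta$:
\begin{gather*}
a(1+B)<A,\qquad b\bigl(1+a+a^2(1+B)\bigr)<A,\qquad b\bigl(1+a(1+c)\bigr)>B,\\
c(1+B)<B,\qquad c\bigl(1+b(1+a+a^2)\bigr)>A.
\end{gather*}
At either threshold, then, a step of type $d$ always causes an alarm and a step of type $a$ never does. From the third step on, a step of type $b$ is survived exactly when the two preceding steps were of type $a$. A step of type $c$ is always survived at threshold $B$. At threshold $A$ it causes an alarm if it follows the types $a,a,b$.

Fix one of the two thresholds and start at its quasistationary distribution. Write its rate as $t\omega$, and let $ts$ be the probability that the first step is of type $c$ and is survived. Given survival to time $3$, the state is again quasistationary, and the last two steps were of type $a$ with probability $\omega^{-2}$. Hence
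\begin{equation}\label{e:omega}
\omega=1+800\,\omega^{-2}+s,\qquad 0\le s\le1.
\end{equation}
This defines $\omega$ as an increasing function of $s$, with $\omega=10$ at $s=1$. Under the same conditioning, the last three types are $a,a,b$ with probability $y=800\,\omega^{-3}\ge0.8$. Thus $s\le0.2$ at threshold $A$, while $s=1$ at threshold $B$.

After the change, the probability of surviving one step differs by at most $t\omega\eta\le0.001t$ from $t\,\Phi(s)$, where
\[
\Phi(s)=a+800b\,\omega^{-2}+cs.
\]
The probability of surviving $n$ steps is at most $(802t)^n$. Differentiating \eqref{e:omega}, we find
\[
\Phi'(s)=c-\frac{2by}{1+2y}\le0.477-0.8\cdot\frac{8}{13}<-0.015.
\]
Consequently
\[
D(A)-D(B)\ge(0.8\cdot0.015-0.002)\,t-O(t^2),
\]
which is positive for small $t$.
\end{proof}

\end{document}
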